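# All Asymptotic Learning Curves of Kernel Ridge Regression under Power-law Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** For eigenvalues of order $i^{-\beta}$, Li, Zhang and Lin determined the learning curve of kernel ridge regression with regularization $n^{-\theta}$ when $\theta<\beta$. For $\theta\ge\beta$ they obtained one-sided bounds, and expected the remaining rates to match the Gaussian design predictions. We determine exactly which curves their assumptions allow. We give necessary and sufficient conditions for a function of $\theta\in[\beta,\infty)$ to be the exponent of the variance, and for it to be the exponent of the bias, at every smoothness level. Each admissible function is realized by one fixed Hölder continuous kernel and one fixed target. In particular, their conjecture for mis-specified targets fails by a power of $n$ that we identify. The noiseless curve of a well-specified target can rise and fall infinitely often, but every rise obeys a sharp inequality.

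## 1 Introduction

The learning curve of kernel ridge regression (KRR) describes the order of the excess risk as the regularization $\lambda=n^{-\theta}$ varies. Computations under a Gaussian design [3, 4] predict that the curve depends only on the eigenvalue decay rate $\beta$, the smoothness $s$ of the target and the noise level $\sigma^2$. They also predict that it is flat for $\theta\ge\beta$. Writing $\tilde s=\min(s,2)$, the squared bias should then stay at $n^{-\tilde s\beta}$ and the variance at $\sigma^2$.

Li, Zhang and Lin [1] proved the prediction for $\theta<\beta$, replacing the Gaussian design by an embedding condition. For $\theta\ge\beta$ they showed that the variance is at least $\sigma^2n^{-o(1)}$ and that, if $s>1$, the squared bias is at most $n^{-\tilde s\beta+o(1)}$. They conjectured the same bias bound for $s<1$, and expected the variance to have an exact order as in the Gaussian case [5]. They described the noiseless curve as monotone, and left one region of their phase diagram blank.

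This paper settles how far these results can be improved under the same assumptions, by describing every curve that occurs.

### 1.1 Our contributions

Write the variance as $\sigma^2n^{v(\theta)+o(1)}$ and the squared bias as $n^{-b(\theta)+o(1)}$.

- The possible variance exponents are exactly the nondecreasing, $2$-Lipschitz functions with $0\le v(\theta)\le\theta-\beta$ (Theorem 3.2).
- The possible bias exponents are exactly the pointwise limits of continuous functions that lie in a band
$$\beta+(\tilde s-1)\varphi(\theta)\le b(\theta)\le\tilde s\,\varphi(\theta),$$
where $\varphi(\beta)=\beta$, $\varphi$ is nondecreasing and $\varphi(\theta)/\theta$ is nonincreasing (Theorem 3.4).

The Gaussian prediction is the case $v\equiv0$, $\varphi\equiv\beta$. At a single $\theta\ge\beta$, the theorems give the following ranges.

| Exponent | In [1] | Exact range |
|---|---|---|
| $v(\theta)$ | $\ge0$ | $[0,\ \theta-\beta]$ |
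| $b(\theta)$ for $s<1$ | conjectured $\ge s\beta$ | $[\beta-(1-s)\theta,\ s\theta]$ |
| $b(\theta)$ for $s>1$ | $\ge\tilde s\beta$ | $[\tilde s\beta,\ \tilde s\theta]$ |

### 1.2 Related works

The variance lower bound in [1] comes from [2]. Li, Gan, Shi and Lin [6] later obtained exact constants for $\theta<\beta$ and an inverse polylogarithmic lower bound beyond it.

For weak regularization, Barzilai and Shamir [7] and Cheng et al. [8] prove upper bounds under different conditions on the features. The latter also establish the Gaussian rates for independent features, and show numerically that kernel features can behave differently. Long, Peng and Wu [9] obtain optimal rates and saturation results for noiseless KRR. Tomasini, Sclocchi and Wyart [10] give low-dimensional data on which the Gaussian prediction fails for a small ridge. Under-regularization in growing dimension is studied in [11]. These works bound the curve or compute it in particular models. We know of no earlier characterization of the possible curves.

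The idea of designing a risk curve is due to Chen, Min, Belkin and Karbasi [12], who prescribe the ascents and descents of least squares as features are added. Multiple descent in $\lambda$ appears in [13, 14]. Here the whole rate function is prescribed, and the matching obstructions are proved.

Two ingredients of our proofs are classical. Lemma A.2(b) uses the duality argument behind superconvergence of kernel interpolation [16]. The construction in Section A.4 imitates an electrical ladder filter.

**Notations.** We write $\|\cdot\|$ for the $L^2$ norm and for operator norms, and $\|h\|_n^2=\frac1n\sum_ih(x_i)^2$. We write $A_n\lesssim B_n$ if $\mathbb P(A_n\le n^\varepsilon B_n)\to1$ for every $\varepsilon>0$, and $A_n\approx B_n$ if this holds in both directions. These are $O_{\mathbb P}^{\rm poly}$ and $\Theta_{\mathbb P}^{\rm poly}$ in [1]. The symbol $\asymp$ hides constants only. "With high probability" means with probability tending to one.

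## 2 Preliminaries

Let $\mu$ be a probability measure on a compact set $\mathcal X\subset\mathbb R^d$. Let $k$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and put $k_x=k(x,\cdot)$. We observe $n$ independent pairs with $x_i\sim\mu$ and $y_i=f(x_i)+\epsilon_i$. The noise has conditional mean zero and conditional variance $\sigma^2$. The KRR estimator is
$$\hat f_\lambda=\arg\min_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-h(x_i))^2+\lambda\|h\|_{\mathcal H}^2 .$$

Let $\tilde f_\lambda$ be the same estimator computed from the labels $f(x_i)$. Let $(m_i,\chi_i)$ be the nonzero eigenvalues and $\mathcal H$-orthonormal eigenvectors of $T_X=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. There are at most $n$ of them, and $\|\chi_i\|_n^2=m_i$. The risk $\mathbb E[\|\hat f_\lambda-f\|^2\mid X]$ is the sum of
$$\mathbf{Bias}^2(\lambda)=\|\tilde f_\lambda-f\|^2,\qquad \mathbf{Var}(\lambda)=\frac{\sigma^2}{n}\sum_i\frac{m_i\|\chi_i\|^2}{(m_i+\lambda)^2}.\tag{1}$$

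### 2.1 The integral operator

Let $T$ be the integral operator of $k$ on $L^2(\mu)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_i$. The space $[\mathcal H]^r$ has squared norm $\sum_i\lambda_i^{-r}\langle h,e_i\rangle^2$. We put $f_\lambda=T(T+\lambda)^{-1}f$.

**Assumption 1 (Eigenvalue decay).** $\lambda_i\asymp i^{-\beta}$ for some $\beta>1$.

### 2.2 The embedding index of an RKHS

**Assumption 2 (Embedding index).** For every $\alpha>1/\beta$, the function $\sum_i\lambda_i^\alpha e_i^2$ is essentially bounded.

This says that the embedding index takes its smallest possible value $1/\beta$ [15].

## 3 Main Results

The remaining assumptions of [1] are the following.

**Assumption 3 (Source condition).** $f=\sum_if_ie_i$ with $f_i^2\asymp\lambda_i^s/i$ for some $s>0$.

**Assumption 4.** The kernel is Hölder continuous.

**Definition 3.1.** Fix $\beta>1$ and $s>0$. A *model* is a quadruple $(\mathcal X,\mu,k,f)$ satisfying Assumptions 1–4.

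- A function $v:[\beta,\infty)\to\mathbb R$ is a *variance curve* if some model has $\mathbf{Var}(n^{-\theta})\approx\sigma^2n^{v(\theta)}$ for every $\theta\ge\beta$.
- A function $b:[\beta,\infty)\to\mathbb R$ is a *bias curve* if some model has $\mathbf{Bias}^2(n^{-\theta})\approx n^{-b(\theta)}$ for every $\theta\ge\beta$.

The model may depend on neither $n$ nor $\theta$, and the rates must hold along the full sequence of sample sizes.

### 3.1 Noisy case

**Theorem 3.2.** A function $v$ is a variance curve if and only if
$$0\le v(\theta)\le\theta-\beta\quad\text{and}\quad0\le v(\theta')-v(\theta)\le2(\theta'-\theta)\qquad(\beta\le\theta\le\theta').$$

**Remark 3.3.** In the models constructed for this theorem the bias is negligible. When $s\ge1$ it is negligible in every model. Thus, for $s\ge1$ and fixed $\sigma^2>0$, the theorem also classifies the curves of the total risk.

### 3.2 Noiseless case

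A function is of *Baire class one* if it is a pointwise limit of continuous functions. This includes all piecewise continuous functions.

**Theorem 3.4.** A function $b$ is a bias curve if and only if it is of Baire class one and there is a function $\varphi$ on $[\beta,\infty)$ such that
$$\varphi(\beta)=\beta,\qquad\varphi\text{ is nondecreasing},\qquad\varphi(\theta)/\theta\text{ is nonincreasing},\tag{2}$$
$$\beta+(\tilde s-1)\varphi(\theta)\le b(\theta)\le\tilde s\,\varphi(\theta)\qquad(\theta\ge\beta).\tag{3}$$

In both theorems, the realizing model can be chosen with $\mathcal X\subset[0,1]$ and with all positive eigenvalues simple.

For $s\le1$, the band for $\varphi(\theta)=\theta$ contains all the others. The only inequalities are then $\beta-(1-s)\theta\le b(\theta)\le s\theta$. For $s>1$, the values of $b$ at different points constrain one another.

**Corollary 3.5.** Let $s>1$. Every bias curve satisfies
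$$b(\theta)\ge\beta+(1-1/\tilde s)\,b(\theta_1)\qquad(\theta\ge\theta_1\ge\beta).$$
For every $\theta_1>\beta$, some bias curve equals $\tilde s\theta$ on $[\beta,\theta_1]$ and attains this bound at every $\theta>\theta_1$.

*Proof.* The inequality follows from (3) and the monotonicity of $\varphi$. For the example take $\varphi(\theta)=\min(\theta,\theta_1)$. Let $b$ follow the upper edge of the band up to $\theta_1$ and the lower edge afterwards. ∎

In this example the target lies in the RKHS and the labels are exact. Nevertheless, moving past $\theta_1$ multiplies the error by $n^{\theta_1-\beta}$.

**Corollary 3.6.** In every model, for $\theta\ge\beta$ and any noise level $\sigma^2=\sigma_n^2$,
$$\mathbb E\big[\|\hat f_{n^{-\theta}}-f\|^2\mid X\big]\lesssim n^{-\min\{\tilde s\beta,\ \beta+(s-1)\theta\}}+\sigma^2n^{\theta-\beta}.$$
Each term is attained by some model at all $\theta\ge\beta$ simultaneously.

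*Proof.* The upper bounds are (4) and Lemma A.1 below, together with [1, Lemma 4.3] for $s>1$. Theorems 3.2 and 3.4 give attainment. ∎

### 3.3 Discussion

Corollary 3.6 fills the blank region of the phase diagram in [1] with the best possible upper bound. It also refutes the conjectured rate $n^{-s\beta}$ for every $s<1$ and $\theta>\beta$. The noiseless risk can even diverge once $\theta>\beta/(1-s)$.

In the other direction, a target of exact smoothness $s$ can be learned at the rate $n^{-\tilde s\theta}$ for every $\theta$. Hence the lower bound $n^{-s\beta}$ of [1], which is a supremum over targets, has no counterpart for individual targets under these assumptions.

Our examples use discrete measures and kernels built for the purpose. They show what Assumptions 1–4 imply, and make no claim about a particular kernel such as the neural tangent kernel. We treat finite $\theta$, and we classify $b$ and $v$ separately.

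## 4 Proof sketch

The examples are disjoint unions of finite problems, called cells. A cell with index $(j,l)$ is designed to matter only when $n$ is near $2^j$ and $\lambda$ is near or below $2^{-l}$. One-point cells are added at the end to make Assumptions 1 and 3 hold exactly.

### 4.1 The noisy case

Necessity follows from (1). For sufficiency, we use cells in which about $\log j$ points have nearly dependent features. Noise is amplified only if all these points are sampled and one further point is missed. This happens only when $n=2^{j+o(j)}$, so different scales can be designed independently.

### 4.2 The noiseless case

For $s>1$, necessity rests on the quantity
$$Q_n(\lambda)=\lambda\langle(T_X+\lambda)^{-1}f,f\rangle_{\mathcal H}.$$
Up to arbitrarily small losses in the exponents,
$$Q_n^{\tilde s/(\tilde s-1)}\lesssim\mathbf{Bias}^2\lesssim n^{-\beta}Q_n .$$
Unlike the bias, $Q_n$ increases with $\lambda$ and essentially decreases with $n$. These two facts give the two monotonicity conditions in (2).

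For sufficiency, each cell passes the target through a band-pass filter to an unsampled point. The resulting error has a peak of prescribed height near $\lambda=2^{-l}$. On either side it decays like a power of $\lambda$ whose exponent grows with $j$. The decay survives the random sample counts because it comes from a tridiagonal structure. These peaks trace out any admissible curve in the band.

## 5 Conclusion

Under the assumptions of [1], the parameters $(\beta,s)$ determine the learning curve up to $\theta=\beta$ and at no larger $\theta$. Theorems 3.2 and 3.4 list all the constraints that remain on each exponent. Any sharper general statement about the bias or variance exponent in the nearly interpolating regime needs a further assumption. Which pairs $(b,v)$ occur together remains open.

## A Detailed proofs

We use three facts from [1, Lemmas A.3, A.7, B.5 and Proposition 4.2]. They hold in every model.

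- **(F1)** As $\lambda\to0$, $\|f-f_\lambda\|^2\asymp\lambda^{\tilde s}$, with an extra factor $\log(1/\lambda)$ if $s=2$. If $s\le1$, then $\|f_\lambda\|_{\mathcal H}^2=O(\lambda^{s-1}\log(1/\lambda))$.
- **(F2)** For fixed $0<\theta_0<\beta$, with high probability, $\|h\|^2\le3(\|h\|_n^2+n^{-\theta_0}\|h\|_{\mathcal H}^2)$ for all $h\in\mathcal H$.
- **(F3)** $\mathbf{Var}(n^{-\theta})\gtrsim\sigma^2$ for $\theta\ge\beta$.

In asymptotic statements, $\lambda=n^{-\theta}$ with $\theta\ge\beta$ fixed.

### A.1 Necessity

By (1), $\mathbf{Var}(\lambda)$ is nonincreasing and $\lambda^2\mathbf{Var}(\lambda)$ is nondecreasing. So a variance curve is nondecreasing and $2$-Lipschitz. By (F2), $\|\chi_i\|^2\le3(m_i+n^{-\theta_0})$, so each summand in (1) is at most $3(1+n^{-\theta_0}/\lambda)$. Letting $\theta_0\uparrow\beta$ gives
$$\mathbf{Var}(\lambda)\lesssim\sigma^2n^{\theta-\beta}.\tag{4}$$
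With (F3), this proves necessity in Theorem 3.2.

**Lemma A.1.** If $s\le1$, then $\lambda^s\lesssim\mathbf{Bias}^2(\lambda)\lesssim n^{-\beta}\lambda^{s-1}$.

*Proof.* Put $D=\|f-f_\lambda\|_n^2$, which is $O_{\mathbb P}(\lambda^s)$ by Markov's inequality. Minimality of $\tilde f_\lambda$ gives
$$\|f-\tilde f_\lambda\|_n^2+\lambda\|\tilde f_\lambda\|_{\mathcal H}^2\le D+\lambda\|f_\lambda\|_{\mathcal H}^2.\tag{5}$$
Hence $h=\tilde f_\lambda-f_\lambda$ has $\|h\|_n^2\lesssim\lambda^s$ and $\|h\|_{\mathcal H}^2\lesssim\lambda^{s-1}$. The upper bound follows from (F1) and (F2).

For the lower bound, let
$$W(\eta)=\min_{h\in\mathcal H}\big(\eta^{-1}\|f-h\|^2+\|h\|_{\mathcal H}^2\big)=\sum_i\frac{f_i^2}{\lambda_i+\eta}.$$
Then $\|f_\lambda\|_{\mathcal H}^2\le W(\lambda)$ and $-W'(\eta)=\eta^{-2}\|f-f_\eta\|^2\ge c\eta^{s-2}$. Taking $\eta=\lambda/\log n$ and using (5),
$$\eta^{-1}\mathbf{Bias}^2(\lambda)\ge W(\eta)-W(\lambda)-D/\lambda\ge\lambda^{s-1}\big(c\log\log n-O_{\mathbb P}(1)\big).\qquad∎$$

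**Lemma A.2.** Let $s>1$, and define $Q_n$ as in Section 4.2.

(a) $Q_n$ is nondecreasing in $\lambda$, and $\mathbf{Bias}^2(\lambda)\lesssim n^{-\beta}Q_n(\lambda)$.

(b) For $1<r<\tilde s$, $Q_n(\lambda)\le C_r\,(\mathbf{Bias}^2(\lambda))^{1-1/r}$.

(c) $Q_n(\lambda)\gtrsim\lambda^{\tilde s-1}$.

(d) For all $m\le n$ and $\lambda,\eta>0$, $\mathbb P(Q_n(\lambda)>4\eta)\le2\,\mathbb P(Q_m(\lambda)>\eta)$.

*Proof.* The error is $g=f-\tilde f_\lambda=\lambda(T_X+\lambda)^{-1}f$, so
$$Q_n=\langle g,f\rangle_{\mathcal H}=\|g\|_{\mathcal H}^2+\lambda^{-1}\|g\|_n^2 .$$

(a) Monotonicity follows from the spectral theorem. For the bound, apply (F2) to $g$.

(b) The Cauchy–Schwarz and Hölder inequalities give
$$Q_n\le\|f\|_{[\mathcal H]^r}\Big(\sum_i\lambda_i^{r-2}\langle g,e_i\rangle^2\Big)^{1/2}\le C\|g\|^{r-1}\|g\|_{\mathcal H}^{2-r}\le C\|g\|^{r-1}Q_n^{1-r/2}.$$

(c) Let $h=(T+\lambda)^{-1}f$. Cauchy–Schwarz gives $\lambda\langle f,h\rangle_{\mathcal H}^2\le Q_n\langle(T_X+\lambda)h,h\rangle_{\mathcal H}$. The last factor has mean $\langle f,h\rangle_{\mathcal H}$. By Markov's inequality,
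$$Q_n\gtrsim\lambda\langle f,h\rangle_{\mathcal H}=\sum_i\frac{\lambda f_i^2}{\lambda_i(\lambda_i+\lambda)}\ge\lambda^{-1}\|f-f_\lambda\|^2 .$$

(d) Take $\lfloor n/m\rfloor$ disjoint batches of size $m$. Call a batch good if its value of $Q_m$ is at most $\eta$. Outside an event of probability at most $2\mathbb P(Q_m>\eta)$, at least half of the batches are good. Then $T_X\succeq\bar T/4$, where $\bar T$ is the average of their sample covariance operators. The map $A\mapsto\langle A^{-1}f,f\rangle_{\mathcal H}$ is decreasing and convex on positive invertible operators, so $Q_n\le4\eta$. ∎

Lemma A.1 and parts (b) and (c) show that, in every model,
$$\mathbf{Bias}^2(\lambda)\gtrsim\lambda^{\tilde s}.\tag{6}$$

*Proof of necessity in Theorem 3.4.* The continuous functions
$$\theta\mapsto\mathbb E\arctan\big(-\log\mathbf{Bias}^2(n^{-\theta})/\log n\big)$$
converge pointwise to $\arctan b$. Truncating them at $\pm(\pi/2-1/n)$ and applying $\tan$ shows that $b$ is of Baire class one.

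If $s\le1$, Lemma A.1 gives (3) with $\varphi(\theta)=\theta$.

Let $s>1$ and $\theta,\theta'\ge\beta$. By Lemma A.2(b), $Q_n(n^{-\theta'})\lesssim n^{-(1-1/\tilde s)b(\theta')}$. If $\theta'\le\theta$, the same bound holds for $Q_n(n^{-\theta})$ by monotonicity. If $\theta'>\theta$, put $m=\lfloor n^{\theta/\theta'}\rfloor$. Parts (a) and (d) give
$$Q_n(n^{-\theta})\le Q_n(m^{-\theta'})\lesssim m^{-(1-1/\tilde s)b(\theta')}.$$
In both cases, part (a) yields
$$b(\theta)\ge\beta+(1-1/\tilde s)\,b(\theta')\min(1,\theta/\theta').\tag{7}$$
Taking $\theta'=\theta$ and using (6), we get $\tilde s\beta\le b(\theta)\le\tilde s\theta$. Therefore
$$\varphi(\theta)=\tilde s^{-1}\sup_{\theta'\ge\beta}b(\theta')\min(1,\theta/\theta')$$
is finite and satisfies (2). Its definition and (7) give (3). ∎

### A.2 Cells and cores

A *cell* consists of a finite set of atoms $x$ with masses $p_x>0$, a Hilbert space of functions on this set, and a target in that space. We combine cells by setting the kernel to zero between them. KRR then acts separately on each cell, and both terms in (1) are sums over cells.

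We use the coordinates $h_x=\sqrt{p_x}\,h(x)$. If $x$ is sampled $n_x$ times, put $\omega_x=n_x/(np_x)$. Then
$$\|h\|^2=\sum_xh_x^2,\qquad\|h\|_n^2=\sum_x\omega_xh_x^2 .$$

Let $J=\lfloor\log_2n\rfloor$, and call $x$ *frequent* if $np_x\ge J^2$. With high probability,
$$\omega_x\in[\tfrac12,2]\ \text{ for all frequent }x,\qquad n_x\le6J^2\ \text{ for all other }x.\tag{8}$$
The first statement follows from Chernoff's bound, since at most $n$ atoms are frequent. For the second, take $m=6J^2$ and sum the bound $\mathbb P(n_x\ge m)\le(enp_x/m)^m\le np_x2^{1-m}$.

We work on the event (8) from now on. Every sampled atom then has $\omega_x\ge J^{-2}$, and every unsampled atom has $np_x<J^2$. The factors hidden by $\lesssim$ below are uniform over the cells under discussion.

**Lemma A.3.** A cell whose atoms are all frequent contributes at most $16\|f-f_\lambda\|^2$ to the squared bias, where the norm is taken over that cell.

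*Proof.* Put $\Omega=\operatorname{diag}(\omega_x)$ and $y=(T+\lambda)^{-1}f$, so that $f-f_\lambda=\lambda y$. The error is $g=\lambda(T\Omega+\lambda)^{-1}(Ty+\lambda y)$. The matrix $T\Omega$ is self-adjoint and positive semidefinite for the empirical inner product. Hence
$$\|g\|_n\le\lambda\|\Omega^{-1}y\|_n+\lambda\|y\|_n\le2\sqrt2\,\lambda\|y\|.$$
Finally, $\|g\|^2\le2\|g\|_n^2$. ∎

**Definition A.4.** A *core* is a family of disjoint blocks, indexed by integers $j\ge j_0$ and $\beta j\le l\le j^2$. Each block is a finite union of cells, and $j$ is its *level*. We require the following, uniformly in $l$.

- **(C1)** The total mass is less than $1$. Atoms of level $j$ have mass at least $2^{-j-o(j)}$.
- **(C2)** On each block, $T=T'+\tau ww^\top$, where $\tau=2^{-\sqrt j}$, $T'\succeq0$, $T'w=0$ and $\|T'\|\le2^{-\beta j+o(j)}$. The function $w$ is either zero or $j^3$ times the indicator of a set with mass in $[j^{-6},j^{-5}]$.
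- **(C3)** Each block has at most $j$ distinct positive eigenvalues, all at most $1/2$. The sum of $a^{1/\beta}$ over all eigenvalues $a$ of the core, with multiplicity, is finite. The target has finite $[\mathcal H]^s$ norm.

**Lemma A.5.** Every core can be extended by one-atom cells to a model with $\mathcal X\subset[0,1]$. The added cells contribute $\lesssim\lambda^{\tilde s}$ to the squared bias and $\lesssim\sigma^2$ to the variance.

The proof is in Appendix B. In both constructions below, $j_0$ is a sufficiently large constant and $q=\lceil\log j\rceil\ge4$.

### A.3 The variance term

Let $v$ satisfy the conditions of Theorem 3.2. For the block $(j,l)$ put
$$\nu=2^{-l},\qquad t=\nu\,2^{jv(l/j)},\qquad\text{so that}\quad\nu\le t\le2^{-\beta j}.$$
The block consists of $\lceil2^jj^{-5}\rceil$ identical cells with target zero. Each has atoms $o_1,\dots,o_q,z$ of mass $2^{-j}$. Its functions are parametrized by $\xi\in\mathbb R^q$, with the Euclidean norm as RKHS norm:
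$$h_{o_i}=\sqrt t\,\xi_i\ \ (i<q),\qquad h_{o_q}=\sqrt t\sum_{i<q}\xi_i+\sqrt\nu\,\xi_q,\qquad h_z=\sqrt t\,\xi_q .$$

On a cell, $\|T\|\le\operatorname{tr}T\le2qt$. Level $j$ has mass $O(qj^{-3})$ and contributes $O(q^2j^{-3})$ to the sum in (C3). So this is a core, and we extend it by Lemma A.5. With high probability no level above $n$ is sampled, so $q\lesssim1$ in all sampled cells.

Call a cell *critical* if all of $o_1,\dots,o_q$ are sampled and $z$ is not.

**Noncritical cells.** If all atoms of the cell are sampled, then $\|\chi_i\|^2\le J^2m_i$.

Otherwise some $o_i$ is missed. The other $q$ coordinates, divided by $\sqrt t$, define a linear map of $\xi$ whose inverse has entries in $[-1,1]$. Its singular values are at least $1/q$, and so are those of any subset of its rows. Hence each nonzero eigenvalue satisfies $m_i\ge t/(qJ)^2$, and $\|\chi_i\|^2\le2q^3J^2m_i$.

In both cases each summand in (1) is $\lesssim1$. The noncritical cells therefore contribute $\lesssim\sigma^2$ in total.

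**Critical cells.** Since $z$ is missed, $j\ge J-2\log_2J$. For $j\ge J(1+3/\log J)$ and large $n$, the expected number of critical cells of level $j$ is at most
$$2^j(n2^{-j})^q\le2^{-j}.$$
So, with high probability, all critical cells have $j=J+o(J)$. There are $n^{1+o(1)}$ cells at these levels, and (8) gives $\omega_x=n^{o(1)}$ on their sampled atoms.

In a critical cell, the atoms $o_1,\dots,o_{q-1}$ force $q-1$ eigenvalues of $T_X$ to be at least $t/J^2$. Their summands are again $\lesssim1$. The smallest eigenvalue $m$ satisfies
$$\nu/(qJ)^2\le m\le\omega_{o_q}\nu .$$
The lower bound holds because the inverse of $\xi\mapsto(h_{o_i})_{i\le q}$ has entries of size at most $\nu^{-1/2}$. The upper bound comes from testing on the last basis vector $\delta_q$. The remaining summand is therefore
$$\lesssim\frac t\nu\min(1,\nu/\lambda)^2\lesssim2^{\,jv(l/j)-2(l-\theta j)_+}\le2^{\,jv(\theta)}.$$
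The last step uses that $v$ is nondecreasing and $2$-Lipschitz. Summing gives $\mathbf{Var}(\lambda)\lesssim\sigma^2n^{v(\theta)}$.

**Lower bound.** Take $j=J$ and $l=\lceil\theta J\rceil$, so that $\nu\asymp\lambda$. A given cell receives exactly one sample at each $o_i$ and none at $z$ with probability at least $e^{-3(q+1)}=n^{-o(1)}$. The number of critical cells in the block thus has mean $n^{1-o(1)}$. Changing one sample changes this number by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. It is therefore $n^{1-o(1)}$ with high probability.

In each critical cell, the atom $z$ contributes
$$\frac{\sigma^2t}{n}\langle T_X(T_X+\lambda)^{-2}\delta_q,\delta_q\rangle\ \ge\ \frac{\sigma^2t}{n}\cdot\frac m{m+\lambda}\cdot\frac1{\omega_{o_q}\nu+\lambda}\ \gtrsim\ \frac{\sigma^2}n\cdot\frac t\nu ,$$
where we used Jensen's inequality. Since $t/\nu\asymp n^{v(\theta)}$, Theorem 3.2 follows. ∎

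### A.4 The bias term

Let $b$ and $\varphi$ be as in Theorem 3.4. By (2), $\beta\le\varphi(\theta)\le\theta$ and $\varphi$ is $1$-Lipschitz.

We first choose functions $b_j\to b$ pointwise that satisfy (3) and are $\lceil\log j\rceil$-Lipschitz. To obtain them, start with continuous approximants of $b$. Approximate the $m$-th within $1/m$ on $[\beta,\beta+m]$ by a Lipschitz function, and clip the result to the band (3), whose edges are $2$-Lipschitz. Then put $\tilde s\varphi$ at the start of the sequence and repeat each term as often as needed.

The block $(j,l)$ is a single cell with parameters
$$P=j^{-6},\qquad\nu=j^{-3}2^{-l},\qquad\kappa=2^{-j\varphi(l/j)},\qquad t=\kappa^{1-\tilde s}\,2^{-jb_j(l/j)} .$$
Conditions (2) and (3) give
$$j^3\nu\le\kappa\le t\le2^{-\beta j}.\tag{9}$$
We also write $u=\nu/\lambda$ and $\rho=\kappa/(1+u)$. The cell has two parts, a ladder and a source.

#### The ladder

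The ladder has atoms $o_0,\dots,o_{2q-1}$ of mass $P$, a *gate* $o_{2q}$ of mass $j^32^{-j}$, and a *probe* $z$ of mass $2^{-j}/j$. A vector $\xi=(\xi_0,\dots,\xi_{2q})$ defines the coordinates
$$h_{o_i}=\sqrt\nu\,\xi_i\ \ (i\le q),\qquad h_{o_i}=\sqrt\nu\,(\xi_i-\xi_{i-1})\ \ (i>q),\qquad h_z=\sqrt t\,\xi_{2q}.$$
Its contribution to the squared RKHS norm is
$$L(\xi)=\sum_{i=1}^q(\xi_i-\xi_{i-1})^2+\sum_{i=q+1}^{2q}\xi_i^2 .$$
Since $\xi_i^2\le(q+1)(\xi_0^2+L(\xi))$, we have
$$\|h\|_{\rm ladder}^2\le Cq^2t\,(\xi_0^2+L(\xi)).\tag{10}$$

**Lemma A.6.** Suppose that $o_0,\dots,o_{2q-1}$ are frequent. For given $\xi_0$, the form $L(\xi)+\lambda^{-1}\|h\|_{n,\rm ladder}^2$ is minimized at $\xi=\xi_0\psi$ with value $\gamma\xi_0^2$, where $\psi$ and $\gamma$ satisfy the following.

(a) $0\le\psi_i\le1$ and $u/2\le\gamma\le1+2u$.

(b) $\psi_{2q}\le(2\min(u,1/u))^{q-1}$. If the gate is unsampled, then $\psi_{2q}=0$.

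(c) If the probe is sampled, then $t\psi_{2q}^2\le2(q+2)J^2\nu$.

(d) If the gate is frequent, the probe is unsampled and $u\in[1,2]$, then $\psi_{2q}\ge17^{-2q}$.

*Proof.* The form equals $\sum_{i\ge1}c_i(\xi_i-\xi_{i-1})^2+\sum_{i\ge0}d_i\xi_i^2$, where
$$(c_i,d_i)=(1,u\omega_{o_i})\ \ (i\le q),\qquad(c_i,d_i)=(u\omega_{o_i},1)\ \ (i>q),$$
except that $d_{2q}=1+t\omega_z/\lambda$. Eliminating the variables from the last to the first gives $\gamma=\gamma_0$, $\psi_0=1$ and
$$\gamma_{2q}=d_{2q},\qquad\gamma_{i-1}=d_{i-1}+\frac{c_i\gamma_i}{c_i+\gamma_i},\qquad\psi_i=\frac{c_i}{c_i+\gamma_i}\,\psi_{i-1}.$$
In particular $d_i\le\gamma_i\le d_i+c_{i+1}$ for $i<2q$. This proves (a).

The factor $c_i/(c_i+\gamma_i)$ is at most $2/u$ for $i\le q$, and at most $2u$ for $q<i<2q$. It vanishes at $i=2q$ if the gate is unsampled. This proves (b).

Testing the form on
$$\xi^\circ=(\underbrace{1,\dots,1}_{q+1},0,\dots,0)$$
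gives $t\omega_z\psi_{2q}^2/\lambda\le\gamma\le2(q+2)u$, which proves (c).

In case (d), all $c_i$ and $d_i$ lie in $[1/2,4]$, so every factor is at least $1/17$. ∎

#### The source

**Lemma A.7.** Each ladder can be extended to a cell, by adding source atoms, so that the cells form a core with the following property. With high probability, in every cell with $J/2\le j\le J^3$, the error $g=f-\tilde f_\lambda$ is given on the ladder by $\xi=g_0\psi$ for a scalar $g_0$, and
$$\kappa g_0^2+\|g\|_{\rm source}^2\lesssim\lambda^{\tilde s}+\rho^{\tilde s}.\tag{11}$$
Moreover, in a cell with $j=J$ and $u\in[1,2]$,
$$g_0^2\gtrsim\kappa^{\tilde s-1}.\tag{12}$$

For large $n$, atoms of mass $P$ are frequent at these levels, so Lemma A.6 applies.

*Proof for $s\le2$.* The source is one atom $z'$ of mass $2^{-j}/j$. Set
$$h_{z'}=\sqrt\kappa\,\xi_0,\qquad\|h\|_{\mathcal H}^2=\xi_0^2+L(\xi).$$
The target is given by $\xi=j^{-2}\kappa^{(s-1)/2}\xi^\circ$. Then $\|f\|^2\le2j^{-4}\kappa^s$, and for all $h$,
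$$\langle f,h\rangle_{\mathcal H}=j^{-2}\kappa^{(s-1)/2}\xi_0=j^{-2}\kappa^{s/2-1}h_{z'} .$$
Thus $f$ is the image under $T$ of a vector of norm $j^{-2}\kappa^{s/2-1}$, so $\|f\|_{[\mathcal H]^2}^2\le j^{-4}\kappa^{s-2}$. Hölder's inequality gives $\|f\|_{[\mathcal H]^s}^2\le2j^{-4}$, which is summable over the blocks. The cell has dimension $2q+1$ and mass at most $j^{-5}$. With (9) and (10), conditions (C1)–(C3) follow with $w=0$.

The error minimizes $\|h\|_{\mathcal H}^2+\lambda^{-1}\|h\|_n^2-2\langle f,h\rangle_{\mathcal H}$. So it equals $g_0\psi$ with
$$g_0=\frac{j^{-2}\kappa^{(s-1)/2}}{1+\gamma+\kappa\omega_{z'}/\lambda}.$$
Hence $\|g\|_{\rm source}^2=\kappa g_0^2\le4\kappa^s(1+u)^{-2}\le4\rho^s$, proving (11). In the setting of (12), $\gamma\le5$, and $z'$ is unsampled with probability at least $1-2/J$. This proves (12). ∎

*Proof for $s>2$.* Here the target must be smoother, so we spread the source over many atoms and make the target an eigenfunction.

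**Construction.** Let $R=\lceil j^{7/8}\rceil$. For $0\le r\le R$ put
$$N_r=\lceil2^jj^{-4}\rceil\,j^{4r},\qquad\kappa_r=\kappa\,2^{-rj^{1/4}} .$$
The source consists of an atom $o_*$ of mass $P$ and *clouds* $C_0,\dots,C_R$. The cloud $C_r$ has $N_r$ atoms of mass $P/N_r$. Write $\kappa_x=\kappa_r$ for $x\in C_r$.

Let $w$ be $j^3$ times the indicator of the source. Its coordinates are $1$ at $o_*$ and $N_r^{-1/2}$ on $C_r$, so $\|w\|^2=R+2$. For $\zeta$ supported on the clouds, put $Y=\langle\zeta,w\rangle/(R+2)$. By Cauchy–Schwarz,
$$Y^2/\kappa\le\sum_x\zeta_x^2/\kappa_x.\tag{13}$$

Let $\mathcal H'$ consist of the functions that equal $\zeta-Yw$ on the source and are given on the ladder by some $\xi$ with $\xi_0=Y/\sqrt\kappa$. Give it the squared norm $\sum_x\zeta_x^2/\kappa_x+L(\xi)$. Every such function is $L^2$-orthogonal to $w$. The cell's RKHS is $\mathbb Rw\oplus\mathcal H'$, with norm and target
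$$\|aw+h\|_{\mathcal H}^2=a^2/\tau+\|h\|_{\mathcal H'}^2,\qquad f=j^{-2}\tau^{s/2}w .$$

The cell has mass at most $j^{-5}$, and $N_R=2^{j+o(j)}$, so (C1) holds. Condition (C2) follows from (9), (10), (13) and $\|\zeta-Yw\|\le\|\zeta\|$.

For (C3), vectors supported on $C_r$ with zero sum are eigenvectors with eigenvalue $\kappa_r$, and $\sum_rN_r\kappa_r^{1/\beta}\le4j^{-4}$. Only $R+2+2q$ positive eigenvalues remain, each at most $j\tau$. Finally $Tw=\tau(R+2)w$, so $\|f\|_{[\mathcal H]^s}^2\le j^{-4}$.

**The error.** Let $h^*$, with parameters $\zeta$ and $Y$, attain
$$F=\min_{h\in\mathcal H'}\ \lambda^{-1}\|w-h\|_n^2+\|h\|_{\mathcal H'}^2 .$$
To fit the target $w$, KRR minimizes $(1-a)^2F+a^2/\tau$ over the coefficient $a$ of $w$. Hence
$$g=\frac{j^{-2}\tau^{s/2}}{1+\tau F}\,(w-h^*).\tag{14}$$
The prefactor is at most $1/F$. By Lemma A.6, the ladder part of $h^*$ is $Y\psi/\sqrt\kappa$, and
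$$F=\lambda^{-1}\|(1+Y)w-\zeta\|_n^2+\sum_x\zeta_x^2/\kappa_x+\gamma Y^2/\kappa .$$
Keeping only $o_*$ in the first term and using (13),
$$F\ge\frac{(1+Y)^2}{2\lambda}+\frac{Y^2}{2\rho}\ge\frac1{2(\lambda+\rho)}.\tag{15}$$

**Proof of (11).** By (14) and (15), it suffices to show that $|Y|\lesssim1$ and $\|\zeta\|\lesssim1$.

By Chernoff's bound, with high probability every cloud of level at most $J^3$ receives at most $2nP$ samples. Comparing with $h=0$ gives $\lambda F\le\|w\|_n^2\le2(R+2)$. Thus $|Y|\lesssim1$ by (15). Since sampled atoms have $\omega_x\ge J^{-2}$, the sum of $\zeta_x^2$ over sampled atoms is also $\lesssim1$.

Let $U$ be the set of unsampled cloud atoms, which we may assume nonempty. The bounds just proved show that $Y_U=\sum_{x\in U}w_x\zeta_x$ satisfies $|Y_U|\lesssim1$. Given $Y_U$, the coordinates in $U$ minimize $\sum_U\zeta_x^2/\kappa_x$. Therefore
$$\zeta_x=Y_U\kappa_xw_x/S\quad(x\in U),\qquad S=\sum_{x\in U}\kappa_xw_x^2 .$$
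Let $C_r$ be the first cloud that meets $U$.

- If $r<R$, then $nP<J^2N_r$, because $C_r$ has an unsampled atom. So $C_{r+1}$ receives at most $2J^2N_r\le N_{r+1}/2$ samples, and $S\ge\kappa_{r+1}/2$. Hence $\sum_U\zeta_x^2\le Y_U^2\kappa_r/S\le2^{1+J^{3/4}}Y_U^2\lesssim1$.
- If $r=R$, then $\sum_U\zeta_x^2\le\kappa_RF\le2(R+2)$, because $\kappa_R\le2^{-j^{9/8}}\le\lambda$ for large $n$.

**Proof of (12).** When $j=J$, the cloud $C_0$ receives at most $2nP\le N_0/2$ samples. Consider the competitor $\zeta$ that is constant on the unsampled part of $C_0$, zero elsewhere, and has $Y=-1$. It shows that
$$F\le\big(2(R+2)^2+5\big)/\kappa\le j^2/\kappa .$$
If the minimizer had $|Y|\le1/2$, then (15) and (9) would give $F\ge1/(8\lambda)\ge j^3/(8\kappa)$, a contradiction. So $|Y|>1/2$, and (14) yields $|g_0|\ge\frac14j^{-4}\tau^{s/2}\sqrt\kappa$. ∎

#### Proof of sufficiency in Theorem 3.4

Extend the core of Lemma A.7 by Lemma A.5. Fix $\varepsilon\in(0,1/2)$, and note that
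$$\lambda^{\tilde s}\le n^{-\tilde s\varphi(\theta)}\le n^{-b(\theta)} .$$

**Levels $j<(1-\varepsilon)J$.** By (C1), all their atoms are frequent for large $n$. Lemma A.3 and (F1) bound their total contribution by $\lesssim\lambda^{\tilde s}$.

**Levels $j>J^3$.** On each cell, $\|\tilde f_\lambda\|^2\le\|\tilde f_\lambda\|_{\mathcal H}^2\le\|f\|_n^2/\lambda$. Its expected contribution is therefore at most $4\|f\|^2/\lambda=O((j\tau)^s/\lambda)$. The sum over these cells is smaller than every power of $n$.

**The remaining levels.** They contain $O(J^9)$ cells. By (11) and Lemma A.6(a),(c), each contributes
$$\lesssim\lambda^{\tilde s}+\rho^{\tilde s}+\mathbf 1\{z\text{ unsampled}\}\,t\,g_0^2\,\psi_{2q}^2.\tag{16}$$

We first bound $\rho$. If $l/j\ge\theta$, then $\rho\le\kappa\le2^{-j\varphi(\theta)}\lesssim n^{-(1-\varepsilon)\varphi(\theta)}$. If $l/j<\theta$, put $a=\varphi(\theta)/\theta\le1$. By (2), $\kappa\le2^{-la}\lesssim\nu^a$, so
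$$\rho\lesssim\big(\nu/(1+u)\big)^a\le\lambda^a=n^{-\varphi(\theta)} .$$

The last term of (16) vanishes unless the probe is unsampled and the gate is sampled. The first condition forces $j\ge J-5\log_2J$. The expected number of samples at gates with $j\ge J+10\log_2J$ is $O(J^{-5})$. We may thus assume $|j-J|=O(\log J)$, in which case $u=2^{\theta j-l}J^{O(1)}$.

Since $\lambda\le\kappa/u$, (11) gives $g_0^2\lesssim\kappa^{\tilde s-1}\max(1,u^{-2})$. Using Lemma A.6(b), $2q-4\ge q$ and $J^{O(q)}=n^{o(1)}$, we obtain
$$t\,g_0^2\,\psi_{2q}^2\lesssim t\kappa^{\tilde s-1}\min(u,1/u)^{q}\lesssim2^{-jb_j(l/j)-q|l-\theta j|}\le2^{-jb_j(\theta)}=n^{-b(\theta)+o(1)} .$$
The last inequality holds because $b_j$ is $q$-Lipschitz. As $\varepsilon$ is arbitrary, $\mathbf{Bias}^2(\lambda)\lesssim n^{-b(\theta)}$.

**Lower bound.** At $\theta=\beta$ we have $b(\beta)=\tilde s\beta$, and (6) applies.

Let $\theta>\beta$. Take $j=J$ and choose $l$ with $u\in[1,2]$. Then $l=\theta J+O(\log J)$, so this block exists for large $n$. Its gate is frequent, and its probe is unsampled with probability at least $1-2/J$. By (12) and Lemma A.6(d),
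$$\mathbf{Bias}^2(\lambda)\ge t\,g_0^2\,\psi_{2q}^2\gtrsim t\kappa^{\tilde s-1}=2^{-Jb_J(l/J)}=n^{-b(\theta)+o(1)}.\qquad∎$$

## B Auxiliary results

*Proof of Lemma A.5.* List the distinct positive eigenvalues of each block. For each $m\ge1$, also list the number $2^{-m}$ and assign it a new, empty block. Order the whole list as $a_1\ge a_2\ge\cdots$. By (C2) and (C3), only $O(\log^8(1/a))$ entries are at least $a$. So $a_i$ decays faster than every power of $i$.

**Added cells.** For an entry $a=a_i$, let $M$ be its multiplicity in its block. Let $E$ be the squared norm of the target's projection onto that eigenspace. Both are zero for a new block. We add two kinds of one-atom cells with eigenvalue $a$ to the block.

- One *anchor* has mass $ci^{-2}$. Its squared target coordinate is $(M+1)a^{s+1/\beta}$ for a core block, and $a^s$ for a new block.
- Let $E'$ be $E$ plus this squared coordinate, and put $M'=\lfloor E'a^{-s-1/\beta}\rfloor\ge M+1$. We add $M'-M-1$ *fillers*, each with target zero and mass $c\,a^{1/\beta}/\log^2(1/a)$.

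**Assumption 1.** By (C3), the sum of $E'/a^s$ over the entries in $(2^{-m-1},2^{-m}]$ lies between $1$ and a constant. This interval therefore contains $\asymp2^{m/\beta}$ eigenvalues, which gives $\lambda_i\asymp i^{-\beta}$. Its fillers have total mass $O(c/m^2)$, so we can choose $c$ to make the total mass one.

**Assumption 2.** On a core atom, $\sum_i\lambda_i^\alpha e_i(x)^2\le\|T'\|^\alpha/p_x+(j\tau)^\alpha j^6$. On an added atom the sum equals $a^\alpha/p_x$. Both are bounded when $\alpha>1/\beta$.

**Assumption 3.** In the eigenspace of dimension $M'$, choose an orthonormal basis in which all coordinates of the target are equal. Their squares are $E'/M'\asymp a^{s+1/\beta}$. By Assumption 1, this is the required order.

**Assumption 4.** Make the support of each nonzero $w$ one group, and make every other atom a group by itself.

A block of level $j$ has at most $2^{j+o(j)}$ atoms. Outside the support of $w$, we have $k(x,x)\le2^{-(\beta-1)j+o(j)}$. Within the support, the same bound holds for $\|k_x-k_y\|_{\mathcal H}^2$, while $k(x,x)=O(j^6\tau)$. On added atoms, $k(x,x)=a/p_x$. Thus, for a large constant $A$,
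$$\sum_G\max_{x\in G}\|k_x\|_{\mathcal H}^A<\infty,\qquad\|k_x-k_y\|_{\mathcal H}\le C|G|^{-1/A}\quad(x,y\in G),$$
where $G$ ranges over the groups.

Order the groups so that $\|k_x\|_{\mathcal H}\le Cm^{-1/A}$ on the $m$-th group $G_m$. Place its atoms at equal spacings in $[\frac1{2m+1},\frac1{2m}]$. Adjoin the point $0$ with $k_0=0$, which makes $\mathcal X$ compact.

A point of $G_m$ is at distance at least $c'm^{-2}$ from all later groups and from $0$. It is at distance at least $c'm^{-2}|G_m|^{-1}$ from the rest of $G_m$. Hence $x\mapsto k_x$ is Hölder continuous with exponent $1/(3A)$, and so is $k$.

**Contributions to the risk.** Each sampled one-atom cell gives a summand of at most $J^2$ in (1), so the added variance is $\lesssim\sigma^2$. Fillers have no bias. Frequent anchors are covered by Lemma A.3 and (F1). Any other anchor has $i>\sqrt{cn}/J$, and its squared error is at most its squared target, which is $O(a_i^s)$. The sum of these errors is smaller than every power of $n$. ∎

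The last proposition shows that the freedom to choose a basis in a multiple eigenspace is inessential.

**Proposition B.1.** The constructed models can be modified to have simple positive eigenvalues without changing the prescribed curves.

*Proof.* Enumerate the completed blocks, each of which is finite. All atoms of block $m$ are frequent once $n$ exceeds some $n_m$. Keep the eigenfunctions and the target. Multiply the eigenvalues of block $m$ by factors in $[1/2,2]$, so that they differ from each other and from those of earlier blocks. This preserves Assumptions 1–3.

Choose the factors close enough to one that two further conditions hold.

- The change in the kernel has Lipschitz constant at most $2^{-m}$. This is possible because atoms are isolated points, and it preserves Assumption 4.
- The block's contributions to $\mathbf{Bias}^2$ and $\mathbf{Var}/\sigma^2$ change by at most $2^{-m-n}$, for all $n\le n_m$, all sample counts and all $\lambda\in[2^{-n},1]$. This is possible by continuity and compactness.

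Now regard each block as one cell. Both before and after the change, the blocks with $n>n_m$ contribute $\lesssim\lambda^{\tilde s}$ to the squared bias by Lemma A.3, and at most $2\sigma^2$ to the variance by (1). So the squared bias changes by $\lesssim\lambda^{\tilde s}$ and the variance by $\lesssim\sigma^2$. By (6) and (F3), these orders are lower bounds in every model. The exponents are therefore unchanged. ∎

## References

[1] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. arXiv:2309.13337, 2023.

[2] Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.

[3] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. arXiv:2002.02561, 2020.

[4] H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. arXiv:2105.15004, 2021.

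[5] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS, 2022.

[6] Y. Li, W. Gan, Z. Shi, Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599, 2024.

[7] D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. ICML, 2024.

[8] T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796, 2024.

[9] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.

[10] U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for kernel ridge regression: the case of low-dimensional data. arXiv:2202.03348, 2022.

[11] W. Lu, Q. Lin, Y. Xia, D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.

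[12] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. arXiv:2008.01036, 2020.

[13] F. F. Yilmaz, R. Heckel. Regularization-wise double descent: why it occurs and how to eliminate it. arXiv:2206.01378, 2022.

[14] A. A. Amini, R. Baumgartner, D. Feng. Target alignment in truncated kernel ridge regression. arXiv:2206.14255, 2022.

[15] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. Journal of Machine Learning Research 21, 2020.

[16] R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. Mathematics of Computation 68, 1999.
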